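\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\tbif}{\ \mathbf{if}\ }
\newcommand{\tbprev}{\ \mathbf{prev}\ }
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\at}{\mathrm{at}}
\newcommand{\cons}{\mathrm{in}}
\newcommand{\Tok}{\mathbb{X}}
\newcommand{\cov}{\rightsquigarrow}
\newcommand{\LG}{\mathbf{G}}
\newcommand{\LF}{\mathbf{F}}

\begin{document}
\title{Almost-Sure Verification of Lazy-Bounded Declarative Distributed Systems over Lossy Unordered Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost-sure verification of LB-DDSs}
\institute{}
\maketitle

\begin{abstract}
We study state-bounded Declarative Distributed Systems whose unbounded, unordered channels lose each message independently, at a fixed rational rate, when it is sent. If these messages are at most unary, it is decidable whether a universally quantified linear-time property holds with probability one under every fair scheduler. Without losses the same problem is undecidable. We extend this result to a complete classification by the arities of lossy and reliable messages. Autonomous inputs must be bounded, while interactive inputs may be unbounded if non-deterministic choices are keyed by state values.
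\end{abstract}

\section{Introduction}

In a Declarative Distributed System (DDS), the nodes of a network store relational databases, update them by Datalog-like rules, and exchange facts as messages \cite{loo,ma}. Model checking is decidable when both the node states and the channels are bounded. A bound on the channels is hard to justify, since even a protocol that retransmits a request until it is answered has none.

Di Cosmo \cite{dicosmo} proposed to drop that bound and to restrict the arity of messages instead. For the resulting \emph{lazy-bounded} DDSs (LB-DDSs), he showed that \emph{sometimes termination}, the existence of a run that empties all channels, is decidable for propositional messages over unordered channels. He expected the same for unary messages. He also proposed to make losses probabilistic, because non-deterministic losses trivialize the question. The stated aim behind these steps was model checking in general.

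Two results have since been obtained on the unary case. Aiswarya et al.\ \cite{unary} decided variants of reachability that reduce to coverability in Petri nets with data, and showed that slightly richer properties are undecidable. Danieli \cite{danieli} proved that reachability in such nets is undecidable, from which the same follows for sometimes termination. Thus, over reliable unary channels, one cannot even verify that a system never stops.

We show that random losses reverse this picture. \emph{If the unbounded traffic of an LB-DDS is unary, unordered, and lost independently at sending time with rational rates in $(0,1)$, then almost-sure linear-time model checking under all fair schedulers is decidable.} This covers safety, termination, convergence, and response properties quantified over data. Interactive inputs may be unbounded, under a proviso on the choice operator stated in Section~\ref{sec:prel}. We also settle every other combination of arity bounds on lossy and reliable messages. If all unbounded traffic is lossy and the property is required from every initial content of lossy messages, no arity bound is needed. By contrast, whether \emph{some} scheduler terminates almost surely is undecidable already for propositional messages.

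Earlier work on probabilistic losses concerns FIFO channels over finite alphabets. There, almost-sure verification is undecidable for losses at sending time \cite{abij}. For losses in transit, it is undecidable for $\omega$-regular properties under unrestricted schedulers \cite{bbs}. For vector addition systems with probability and non-determinism, Abdulla et al.\ \cite{vassmdp} study whether some scheduler achieves probability one, and leave aside repeated reachability with positive probability, the kind of question that arises here. Br\'azdil et al.\ \cite{brazdil} study linear expected termination time. None of these models has data. We borrow the use of separating hyperplanes and martingales from \cite{brazdil}, and the averaging of cycles over permutations of data from Kami\'nski and Lasota \cite{bireach}.

Section~\ref{sec:prel} fixes the model and the problem. Section~\ref{sec:main} states the results and proves them, first decidability and then undecidability. Section~\ref{sec:conc} lists what remains open.

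\section{Preliminaries}\label{sec:prel}
\subsection{Declarative Distributed Systems}

We recall the model of \cite{dicosmo}. A DDS has a fixed finite network, with a channel in each direction between neighbors and a self-loop at each node. All our channels are unordered: they hold multisets of facts over a transport signature. Constants come from a countably infinite domain. Each node has a given initial state database, and each self-loop initially holds the message $\mathtt{start}$.

A step delivers one pending message. The recipient evaluates a D2C program on that message, its old state, and a finite input database. It obtains a new state and a finite set of outgoing messages. The input is always empty (\emph{closed} policy), chosen once (\emph{autonomous}), or chosen anew at each step (\emph{interactive}). Rules have the form
\[
H \tbif L_1,\dots,L_n \tbprev L_{n+1},\dots,L_m,\ C .
\]
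The head is a state atom or an outgoing message. The literals $L_1,\dots,L_n$ refer to the new state, the input, or the delivered message. Those after $\mathbf{prev}$ refer to the old state, and $C$ lists inequalities. A suffix $@t$ names the sender or the recipient of a message. Rules are safe and negation is stratified.

A body may also contain one atom $\mathtt{choice}(\bar X,\bar Y)$, written $\mathtt{choice}(\bar Y)$ if the \emph{key} $\bar X$ is empty. Its stable-model semantics \cite{sacca} amounts to the following. Fix a partial function $f$ for each such rule, and evaluate the stratified program reading the atom as $\bar Y=f(\bar X)$. The functions are \emph{admissible} if, whenever the rest of the body has a true instance with $\bar X=\bar a$, it has one with $\bar X=\bar a$ and $\bar Y=f(\bar a)$. Admissible functions can be built greedily during evaluation, so every pending message can be delivered.

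An \emph{LB-DDS} comes with a number $b$ such that every reachable state database mentions at most $b$ constants. Autonomous inputs obey the same bound. Interactive inputs may be unbounded, but in that case we assume throughout:
\begin{quote}
\emph{Proviso.} Every variable in the key of a choice atom occurs in a positive state literal of its rule.
\end{quote}
The proviso keeps a single step from testing $\forall\exists$ conditions on an unbounded input. It is vacuous for $\mathtt{choice}(\bar Y)$, the only form used in the programs of \cite{dicosmo}.

\paragraph{Probabilistic semantics.}
Each transport relation is declared to be of one of three kinds.
\begin{itemize}
\item \emph{Bounded} relations have any arity and their messages are never lost. At most $b$ such messages are pending at any time. The relation $\mathtt{start}$ is bounded.
\item \emph{Reliable} relations have no bound, and their messages are never lost.
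\item \emph{Lossy} relations have no bound, and each has a rational rate $p\in(0,1)$. When one of their messages is sent, it is lost with probability $p$, independently of everything else. Otherwise it stays in the channel until it is delivered.
\end{itemize}
A \emph{scheduler} maps the history so far, including the losses, to the next message, input, and admissible functions. It induces a probability measure on maximal runs. A run is \emph{fair} if every message that enters a channel is eventually delivered, identical copies being delivered oldest first. A scheduler is fair if almost all its runs are.

\paragraph{Almost-sure model checking.}
The \emph{snapshot} of a step consists of the delivered message and of all node states before and after the step. A run that empties the channels is padded with idle snapshots, marked by a flag $\mathtt{end}$. In the style of \cite{deutsch}, a \emph{property} is a formula $\varphi=\forall\bar x\,\psi$. Here $\psi$ is an LTL formula whose propositions are first-order queries on snapshots, under the active-domain semantics, with free variables among $\bar x$. We say that $\varphi$ \emph{holds almost surely} if it has probability one under every fair scheduler. \emph{Almost-sure model checking} asks whether this is so for a given LB-DDS and property.

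For instance, $\LF\,\mathtt{end}$ expresses termination, and $\LF\LG(\text{no state changes})$ expresses convergence. The property $\LG\neg\mathtt{end}$ fails to hold almost surely exactly when the DDS sometimes terminates.

\begin{example}\label{ex:retry}
A client $\mathtt c$ takes one job at a time from its interactive input. On every tick of a timer it sends the job to a server $\mathtt s$, until the job is acknowledged:
\[
\begin{array}{r@{}l}
\mathtt{tick@c} \tbif{} & \mathtt{start@c}.\\
\mathtt{tick@c} \tbif{} & \mathtt{tick@c}.\\
\mathtt{busy} \tbif{} & \mathbf{prev}\ \mathtt{cur(X)}.\\
\mathtt{cur(X)} \tbif{} & \mathtt{my\_name(c),\ job(X),\ \neg busy,\ choice(X)}.\\
\mathtt{cur(X)} \tbif{} & \mathtt{\neg ack(X)@s} \tbprev \mathtt{cur(X)}.\\
\mathtt{req(X)@s} \tbif{} & \mathtt{cur(X),\ tick@c}.\\
\mathtt{ack(X)@c} \tbif{} & \mathtt{req(X)@c}.
\end{array}
\]
The relation $\mathtt{tick}$ is bounded, while $\mathtt{req}$ and $\mathtt{ack}$ are lossy. The channels can hold any number of messages about any number of jobs. The property $\forall x\,\LG(\mathtt{cur}(x)\rightarrow\LF\neg\mathtt{cur}(x))$ fails on some fair runs, but we will see that it holds almost surely.
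\end{example}

\section{Lazy-bounded DDSs and token systems}\label{sec:main}

The following results concern LB-DDSs as defined above: channels are unordered, losses occur at sending time, and the proviso applies to unbounded inputs. Bounded relations are allowed in every case.

\begin{theorem}\label{thm:main}
Almost-sure model checking of LB-DDSs is decidable if
\begin{enumerate}
\item there are no reliable relations, and the lossy ones are at most unary; or
\item all reliable and all lossy relations are propositional.
\end{enumerate}
It is undecidable if we allow
\begin{enumerate}\setcounter{enumi}{2}
\item binary lossy relations; or
\item unary reliable relations; or
\item unary lossy relations together with one propositional reliable relation.
\end{enumerate}
\end{theorem}

These cases exhaust the possible arity bounds:
\begin{center}
\begin{tabular}{l|c|c|c}
 & \ no reliable\ \ & \ reliable arity $0$\ \ & \ reliable arity $\geq 1$\\ \hline
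no lossy, or arity $0$\ \ & decidable & decidable & undecidable\\
lossy arity $1$ & decidable & undecidable & undecidable\\
lossy arity $\geq 2$ & undecidable & undecidable & undecidable
\end{tabular}
\end{center}
Item~1 is the main result. Item~2 extends the decidability theorem of \cite{dicosmo}. Item~3 adapts a known construction, and items 4 and~5 are reductions from \cite{danieli}.

\begin{corollary}\label{cor:rate}
In case 1, let all lossy relations have the same rate $p\in(0,1)$. There is $p^*\in[0,1]$ such that $\varphi$ holds almost surely if and only if $p\geq p^*$. The number $p^*$ can be computed to any precision, and it is decidable whether $\varphi$ holds almost surely for all rates.
\end{corollary}

\begin{theorem}\label{thm:any}
Consider LB-DDSs with no reliable relations and with lossy relations of any arity. Suppose that the bound $b$ is respected whichever finite multiset of lossy messages is added to the initial channels. It is decidable whether $\varphi$ holds almost surely from all these initial configurations.
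\end{theorem}

\begin{theorem}\label{thm:some}
For every rational $p\in(0,1)$, it is undecidable whether some scheduler makes an LB-DDS terminate with probability one. This holds for a single closed node whose messages, apart from $\mathtt{start}$, are propositional and lossy with rate $p$.
\end{theorem}

We reduce item~1 to finitely many coverability questions. Four obstacles stand in the way:
\begin{inparaenum}[(1)]
\item one step can send unboundedly many messages;
\item a scheduler can react to losses with unbounded memory;
\item a run can keep moving to new constants and never repeat a state;
\item fairness forbids leftover messages, which coverability cannot detect.
\end{inparaenum}
We will show that a scheduler that violates $\varphi$ on infinite runs can be replaced by one that repeats a single cycle, of computably bounded size. That cycle delivers every fact that it sends, and in expectation it puts more copies of each into the channels than it takes out.

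\paragraph{Token systems.}
Fix a finite set $\Delta_0$ of constants and call all other constants \emph{atoms}. We write $\at(o)$ for the set of atoms in a finite object $o$. Let $\Perm$ be the group of permutations of the atoms that move only finitely many of them. For a finite set $F$ of atoms, $\Perm_F$ is the subgroup fixing $F$ pointwise, and its orbits are called \emph{$F$-classes}. The subgroup $\Sym(S)$ moves only atoms of $S$. A set is \emph{orbit-finite} if it is a finite union of $\Perm$-orbits. It then has finitely many $F$-classes for each $F$. Since every $\pi\in\Perm$ has finite order, any preorder $\preceq$ preserved by $\pi$ satisfies
\begin{equation}\label{eq:order}
o\preceq\pi o \quad\Longrightarrow\quad \pi o\preceq\pi^2o\preceq\dots\preceq o .
\end{equation}

A \emph{token system} has orbit-finite sets $Q$ of states and $\Tok$ of tokens, given by representatives, and an atom-free initial state $q_0$. Each token $y$ has a rational \emph{survival rate} $s(y)\in(0,1]$ that depends only on its orbit. It is lossy if $s(y)<1$ and reliable otherwise. There is a $\Perm$-closed set $T$ of \emph{transitions} $(q,x,O,q')$, with $x\in\Tok\cup\{\varepsilon\}$ and $O\subseteq\Tok$ finite. We require:
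\begin{description}
\item[(E1)] $T$ is decidable.
\item[(E2)] There is a computable monotone function $g$ such that, for all $(q,x,O,q')\in T$ and $O'\subseteq O$, some $(q,x,O'',q')\in T$ has $O'\subseteq O''\subseteq O$ and $|O''|\leq g(|O'|)$.
\end{description}
The system is \emph{unary} if every token contains at most one atom.

A configuration is a pair $c=(q,M)$, with $M$ a finite multiset of tokens. We write $c+N$ for $(q,M+N)$, and $c\leq c'$ if $c'=c+N$ for some $N$. The multiset $nX$ has $n$ copies of each token in the set $X$. Unless stated otherwise, runs start in $c_0=(q_0,\emptyset)$. A transition $(q,x,O,q')$ is enabled at $(q,M)$ if $x=\varepsilon$ or $x\in M$. It \emph{consumes} $x$, moves to $q'$, and \emph{emits} the tokens $y\in O$, each of which is added to the multiset independently with probability $s(y)$.

A run is fair if every token present at some step is consumed then or later. Acceptance is specified by a family $\mathcal F$ of sets of orbits of $Q$, and by a $\Perm$-closed set $Q_f$ of states without $\varepsilon$-transitions. A finite run is \emph{accepting} if it ends in $(q,\emptyset)$ with $q\in Q_f$. An infinite run is accepting if it is fair and the set of orbits that it visits infinitely often belongs to $\mathcal F$. The system is \emph{positive} if accepting runs have positive probability under some scheduler.

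\begin{lemma}\label{lem:dds}
From an LB-DDS and a property $\varphi$ one can compute finitely many token systems such that $\varphi$ fails to hold almost surely if and only if one of them is positive. Their tokens are the reliable and lossy messages, tagged with their channels.
\end{lemma}
\begin{proof}
Let $\varphi=\forall\bar x\,\psi$. The domain is countable, so $\varphi$ fails with positive probability if and only if some instance $\psi(\bar a)$ does. Up to renaming the constants that occur neither in the DDS nor in $\varphi$, there are finitely many tuples $\bar a$. We build one system for each, putting into $\Delta_0$ the constants of the DDS, of $\varphi$, and of $\bar a$.

Take a deterministic Muller automaton for $\neg\psi(\bar a)$. A state in $Q$ records the node states, the automaton state, the autonomous input if there is one, $b$ slots that hold the pending bounded messages, and which slot, if any, was just served. An autonomous input is selected by an initial $\varepsilon$-transition. The other transitions are the DDS steps that respect the bound $b$, with $x=\varepsilon$ when a bounded message is delivered. The family $\mathcal F$ requires that the automaton accepts and that each slot is infinitely often empty or served. The set $Q_f$ contains the states with empty slots from which the automaton accepts the idle continuation. Schedulers translate in both directions, and accepting runs correspond to fair runs that violate $\psi(\bar a)$.

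A scheduler under which such runs have probability $\alpha>0$ can be made fair. Choose deadlines $D_0,D_1,\dots$ so that the fair runs in which some message pending at step $i$ is still pending at step $D_i$ have probability below $\alpha2^{-i-2}$. Once a deadline is missed, always deliver an oldest message. The new scheduler is fair and violates $\psi(\bar a)$ with probability at least $\alpha/2$.

It remains to check (E1) and (E2). If inputs are bounded, then $T$ is a computable orbit-finite set and both are immediate. Otherwise, consider a step with old state $S$, new state $S'$, input $I$, and emitted set $O\supseteq O'$. Select the following true rule instances:
\begin{itemize}
\item for each fact of $S'$, one that derives it at the earliest stage;
\item for each bounded message sent and each member of $O'$, one that derives it;
\item for each choice rule and each key $\bar k$ for which the rest of the body has a true instance, one with $\bar X=\bar k$ and $\bar Y=f(\bar k)$.
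\end{itemize}
By the proviso, these keys consist of constants of $S$ and $S'$. Hence the number of instances is at most $|O'|$ plus a computable constant. Let $B$ consist of $\Delta_0$ and the constants in these instances, in $S$ and $S'$, and in the delivered message. Let $I'$ be the set of facts of $I$ over $B$.

Evaluate the program on $I'$ with the same choice functions. By safety, only instances over $B$ can be true, and input literals over $B$ have the same truth value in $I$ and $I'$. By induction on strata and stages, nothing new is derived and every selected instance is still true. So the functions remain admissible, the new state and the bounded messages are unchanged, and the emitted set $O''$ satisfies $O'\subseteq O''\subseteq O$. As $O''$ is over $B$, this proves (E2). Taking $O'=O$ shows that every transition is witnessed by an input of computable size, which proves (E1). \qed
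\end{proof}

\paragraph{Expanding cycles.}
Let $\xi$ be a set of tokens with a common survival rate $s(\xi)$. The \emph{drift} of $t=(q,x,O,q')$ on $\xi$ is
\[
\delta_t(\xi)=s(\xi)\,|O\cap\xi|-[x\in\xi].
\]
This is the expected change in the number of tokens from $\xi$. Drifts add up along sequences of transitions, and $\delta(y)$ abbreviates $\delta(\{y\})$.

A \emph{path} is a sequence of transitions in which each starts in the state where the previous one ends; tokens need not be available. A \emph{cycle at $q$} is a non-empty path $\gamma$ from $q$ to $q$. Let $X(\gamma)$ be the set of tokens that it consumes or emits, and $\cons_\gamma$ the multiset of those that it consumes. The cycle is \emph{accepting} if the set of orbits of its states is in $\mathcal F$. It is \emph{expanding} if every $y\in X(\gamma)$ is consumed by $\gamma$ and has $\delta_\gamma(y)>0$.

\begin{lemma}\label{lem:repeat}
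Let $\gamma$ be an accepting expanding cycle at $q$. For large $n$, repeating $\gamma$ from $(q,nX(\gamma))$ yields an accepting run with positive probability.
\end{lemma}
\begin{proof}
Draw the losses of all rounds in advance. For $y\in X(\gamma)$, the changes in the count of $y$ over successive rounds are independent and identically distributed, with mean $\delta_\gamma(y)>0$. By the strong law of large numbers, their partial sums are almost surely bounded below. So for large $n$, with positive probability every round starts with a multiset containing $\cons_\gamma$, and can be executed. The run is fair, because only tokens of $X(\gamma)$ occur and each is consumed in every round. \qed
\end{proof}

For the converse we observe runs through finite abstractions. A \emph{frame} is a strongly connected graph with finitely many vertices and possibly infinitely many edges, together with finitely many disjoint token sets, its \emph{coordinates}, on each of which $s$ is constant. The vertices are disjoint sets of configurations; a set of states stands for all configurations with those states. Edges are labeled by transitions. If $t$ labels an edge from $u$ to $v$, then every outcome of firing $t$ from a configuration in $u$ must lie in $v$.

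The drift of a walk is a vector indexed by the coordinates. We call it \emph{positive} if all its entries are. A non-empty closed walk is \emph{full} if it visits every vertex and consumes a token from every coordinate. Any closed walk can be spliced into a full one.

\begin{lemma}\label{lem:mart}
In a frame, let $w\geq0$ satisfy $w\cdot\delta_\beta\leq0$ for all closed walks $\beta$. Let $\xi$ be a coordinate with $w_\xi>0$ and $s(\xi)<1$. Under any scheduler and from any configuration, the runs that eventually follow the edges of the frame and emit tokens of $\xi$ infinitely often have probability zero.
\end{lemma}
\begin{proof}
Fix a vertex $v_0$, and let $h(v)$ be the supremum of $w\cdot\delta_\beta$ over the walks $\beta$ from $v$ to $v_0$. It is finite, because a fixed walk from $v_0$ to $v$ closes all of them. Every edge from $u$ to $v$ with label $t$ satisfies $w\cdot\delta_t+h(v)\leq h(u)$. For $(q,M)\in v$, put
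\[
\Phi(q,M)=h(v)+\sum_\eta w_\eta M(\eta),
\]
where $M(\eta)$ counts the tokens from coordinate $\eta$.

Condition on one of the countably many finite histories that end inside a vertex. Stop as soon as the run ends or the scheduler selects a transition that labels no edge out of the current vertex. The stopped process $\Phi$ is a supermartingale that is bounded below, so it converges almost surely \cite{williams}.

Consider a step before stopping that emits some $y\in\xi$. Whatever happens to the other emitted tokens, the two fates of $y$ give values of $\Phi$ that differ by $w_\xi$. Hence $\Phi$ changes by at least $w_\xi/2$ with conditional probability at least $\min(s(\xi),1-s(\xi))$. By the conditional Borel--Cantelli lemma \cite{williams}, infinitely many such steps almost surely produce infinitely many such changes. This is incompatible with convergence. \qed
\end{proof}

Given an infinite run and a finite set $F$ of atoms, let $P_F$ be the union of the $F$-classes of states visited infinitely often. Let $X_F$ be the union of the $F$-classes of tokens emitted infinitely often. Let $T_F$ be the set of \emph{all} transitions between states of $P_F$ that consume and emit only tokens of $X_F$. The graph $\Gamma_F$ has the $F$-classes in $P_F$ as vertices, one edge for each transition in $T_F$, and the $F$-classes in $X_F$ as coordinates.

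\begin{lemma}\label{lem:typical}
Suppose that all tokens are lossy. Under any scheduler and from any configuration, almost every infinite fair run is \emph{typical}, meaning that for every finite $F$:
\begin{enumerate}
\item from each $F$-class in $X_F$, tokens are lost infinitely often;
\item the run eventually uses only transitions of $T_F$;
\item $\Gamma_F$ is a frame and has a full walk with positive drift.
\end{enumerate}
\end{lemma}
\begin{proof}
There are countably many triples $(F,P_F,X_F)$, and each determines $\Gamma_F$. So we may discard a null set for each of them.

By the conditional Borel--Cantelli lemma, a class emitted infinitely often almost surely has infinitely many lost tokens and infinitely many surviving ones. By fairness, it is then consumed infinitely often. Conversely, a class consumed infinitely often is emitted infinitely often. This gives items 1 and~2. It also shows that a suitable late segment of the run is a full walk of $\Gamma_F$, so $\Gamma_F$ is a frame.

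Suppose that no full walk has positive drift; in particular, there is at least one coordinate. Then the convex cone generated by the drifts of closed walks misses the open positive orthant. Otherwise some combination with rational coefficients, and hence one with natural coefficients, would be positive, and splicing many copies of it into a full walk would give positive drift. Separating the cone from the orthant yields a non-zero $w\geq0$ with $w\cdot\delta_\beta\leq0$ for all closed walks $\beta$. By Lemma~\ref{lem:mart}, the runs with this triple form a null set. \qed
\end{proof}

Lemma~\ref{lem:typical} gives positive drift on classes, whereas an expanding cycle needs it on individual tokens. We pass from one to the other by averaging. Let $\beta$ be a cycle and $\xi$ a coordinate. Suppose that a finite group $H\leq\Perm$ acts transitively on a set $Y\subseteq\xi$ that contains $X(\beta)\cap\xi$. Then
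\begin{equation}\label{eq:avg}
\sum_{\sigma\in H}\delta_{\sigma\beta}(y)=\frac{|H|}{|Y|}\,\delta_\beta(\xi)\qquad\text{for all }y\in Y .
\end{equation}
Moreover, if $\beta$ consumes a token of $\xi$, then each $y\in Y$ is consumed by some $\sigma\beta$.

Call an atom \emph{persistent} in a run if it occurs in the state at all but finitely many steps. There are finitely many persistent atoms, since states have bounded size.

\begin{lemma}\label{lem:sym}
Consider a typical accepting run, and let $F$ contain its persistent atoms. At every $q\in P_F$ there is an accepting expanding cycle $\gamma$ with $X(\gamma)\subseteq X_F$.
\end{lemma}
\begin{proof}
We first show that $T_F$ strongly connects the states of $P_F$ themselves, and not just their classes. Let $q_i$ be the state at step $i$, and suppose that the run uses only $T_F$ from step $m$ on. For $m\leq i\leq j$, there are $k\geq j$ and $\pi\in\Perm_F$ with $q_k=\pi q_i$. So there are $T_F$-paths from $q_i$ to $q_j$, from $q_j$ to $\pi q_i$, and, by \eqref{eq:order}, from $\pi q_i$ to $q_i$. Hence all $q_i$ with $i\geq m$ lie in one strongly connected component $C$.

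The permutations in $\Perm_F$ that preserve $C$ form a group. An atom $a\notin F$ is absent from some $q_i$ with $i\geq m$. For all but finitely many atoms $e$, the transposition $(a\;e)$ fixes $q_i$ and $F$, so it belongs to that group. Since $(a\;a')=(a\;e)(a'\;e)(a\;e)$, the group is all of $\Perm_F$. Every class in $P_F$ meets $C$, and therefore $C=P_F$.

Now take a full walk of $\Gamma_F$ with positive drift that starts at the class of $q$. Applying suitable elements of $\Perm_F$ to its transitions, one after the other, turns it into a path from $q$ to some $\pi q$. Concatenate the images of this path under the powers of $\pi$. The result is a cycle $\beta$ at $q$ that is still full and has positive drift in $\Gamma_F$.

Pick an atom $e\notin F\cup\at(q)$, and let $S_0=(\at(q)\setminus F)\cup\{e\}$. For each $\sigma\in\Sym(S_0)$, fix $T_F$-paths from $q$ to $\sigma q$ and back. Let $S$ consist of $S_0$ and of all atoms outside $F$ in these paths and in $\beta$. Consider the graph formed by the transitions of $T_F$ whose atoms lie in $F\cup S$. The elements of $\Sym(S)$ that preserve the component of $q$ in this graph form a group. It contains $\Sym(S_0)$ and $\Sym(S\setminus\at(q))$. Hence it contains every transposition $(a\;e)$ with $a\in S$, and equals $\Sym(S)$. So this graph has a cycle $\kappa$ at $q$ that visits $\sigma q$ for all $\sigma\in\Sym(S)$.

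Form $\gamma$ by splicing $n$ copies of each $\sigma\beta$ into $\kappa$. In each coordinate, $\Sym(S)$ acts transitively on the tokens whose atoms lie in $F\cup S$. By \eqref{eq:avg}, $\gamma$ is expanding for large $n$. It visits exactly the classes in $P_F$, and thus exactly the orbits that the run visits infinitely often. So it is accepting. \qed
\end{proof}

\paragraph{Decidability for unary lossy messages.}
So far arities have played no role. They matter for showing that the tokens needed to start the cycle can be produced.

Write $c\cov c'$ if some execution without losses, possibly empty, leads from $c$ to a configuration $\geq c'$. This preorder is preserved by $\Perm$ and by adding a multiset to both sides. If a step from $c$ to $c'$ loses the tokens $N$, then $c\cov c'+N$.

Write $c\sqsubseteq c'$ if $\pi c\leq c'$ for some $\pi\in\Perm$. In a unary system this is a well-quasi-order, as for Petri nets with data \cite{lazic}. Indeed, up to renaming, a configuration is described by the orbit of its state $q$, a vector counting the tokens with no atom outside $\at(q)$, and a multiset of vectors, one for each other atom. Dickson's and Higman's lemmas apply to these descriptions.

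\begin{lemma}\label{lem:pump}
For every infinite run $c_0c_1\cdots$ of a unary system there is $m$ such that $c_i\cov c_j$ for all $i,j\geq m$. If a token $y$ is lost after $c_m$, then $c_i\cov c_i+\pi y$ for all $i\geq m$ and $\pi\in\Perm_{\at(c_m)}$.
\end{lemma}
\begin{proof}
Since $\sqsubseteq$ is a well-quasi-order, only finitely many $i$ have no $k>i$ with $c_i\sqsubseteq c_k$. Let $m$ exceed all of them. By iteration, for $m\leq i\leq j$ there are $k\geq j$ and $\pi$ with $\pi c_i\leq c_k$. Thus $c_i\cov c_j\cov\pi c_i$, and $\pi c_i\cov c_i$ by \eqref{eq:order}.

If $y$ is lost in the step leaving $c_j$, with $j\geq m$, then $c_m\cov c_j\cov c_{j+1}+y\cov c_m+y$. Any $\pi\in\Perm_{\at(c_m)}$ fixes $c_m$, so $c_i\cov c_m\cov c_m+\pi y\cov c_i+\pi y$. \qed
\end{proof}

\begin{proposition}\label{prop:char}
A unary system in which all tokens are lossy is positive if and only if
\begin{description}
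\item[(a)] $c_0\cov(q,\emptyset)$ for some $q\in Q_f$; or
\item[(b)] $c_0\cov(q,\cons_\gamma)$ for some accepting expanding cycle $\gamma$ at some state $q$.
\end{description}
\end{proposition}
\begin{proof}
If $c_0\cov c$, then some scheduler reaches \emph{exactly} $c$ with positive probability. It fires the transitions of the witnessing execution, and succeeds if the lost copies are precisely those neither consumed later nor needed for $c$. Hence (a) suffices. In case (b), each execution of $\gamma$ without losses gains at least one copy of every token in $X(\gamma)$. So
\begin{equation}\label{eq:many}
c_0\cov(q,nX(\gamma))\quad\text{for all }n,
\end{equation}
and Lemma~\ref{lem:repeat} applies.

Conversely, suppose that the system is positive. A finite accepting run gives (a). If there is none, Lemma~\ref{lem:typical} gives a typical infinite accepting run. Take $m$ from Lemma~\ref{lem:pump}, and let $F$ consist of $\at(c_m)$ and the persistent atoms. Choose $i\geq m$ such that the state $q$ of $c_i$ lies in $P_F$. Each class in $X_F$ contains a token lost after $c_m$, so $c_i\cov c_i+y$ for every $y\in X_F$. Hence $c_i\cov c_i+N$ for every finite multiset $N$ over $X_F$. Taking $N=\cons_\gamma$ for the cycle $\gamma$ of Lemma~\ref{lem:sym} gives (b). \qed
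\end{proof}

\begin{example}
In Example~\ref{ex:retry}, case (a) is impossible, because the timer never stops. An accepting cycle must keep some job $a$ in $\mathtt{cur}$ and must serve the timer, so it sends $\mathtt{req}(a)$. If it is expanding, it delivers $\mathtt{req}(a)$, hence sends $\mathtt{ack}(a)$, and hence delivers $\mathtt{ack}(a)$. This removes $a$ from $\mathtt{cur}$, a contradiction. So the property holds almost surely for all rates.

The rate can matter. Let a node answer $\mathtt{start}$ or $\mathtt a$ by sending itself $\mathtt b_1$ and $\mathtt b_2$, and answer $\mathtt b_i$ by sending itself $\mathtt a$. An expanding cycle exists if and only if $2(1-p)^2>1$. So $\LF\,\mathtt{end}$ holds almost surely exactly when $p\geq1-1/\sqrt2$.
\end{example}

Condition (b) ranges over infinitely many cycles, even up to renaming. We bound first their length and the sizes of their emissions, and then their number of atoms. The first step separates small from large numbers, in the spirit of Rackoff \cite{rackoff}. Neither step uses $s<1$.

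\begin{lemma}\label{lem:short}
From $n$ and the survival rates one can compute $N$ with the following property. Suppose that a frame with at most $n$ vertices and $n$ coordinates has a full walk with positive drift. Then it has a full walk of length at most $N$ whose drift is positive even if every number $|O\cap\xi|$ is replaced by $\min(|O\cap\xi|,N)$.
\end{lemma}
\begin{proof}
There is a full walk $\beta_0$ of length at most $2n^2$: join by shortest walks one edge leaving each vertex and one edge consuming from each coordinate. Decompose the given walk into simple cycles. By Carath\'eodory's theorem, its drift is a non-negative combination of the drifts of at most $n$ of them, say $\beta_1,\dots,\beta_\ell$. After perturbing and scaling the coefficients, we get
\begin{equation}\label{eq:lp}
z_0\delta_{\beta_0}+z_1\delta_{\beta_1}+\dots+z_\ell\delta_{\beta_\ell}>0
\end{equation}
for positive integers $z_j$. The walks $\beta_j$ have at most $3n^2$ edges in total. So they involve at most $L=3n^3$ \emph{entries} $|O\cap\xi|$.

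For a given $K$, there are finitely many systems of at most $n$ inequalities of the form $\sum_{j}z_j(su_j-v_j)>0$ in at most $n+1$ unknowns, where $s$ is a survival rate and $u_j\leq3n^2K$ and $v_j\leq3n^2$ are natural numbers. By linear programming we can compute $B(K)\geq1$ such that each of them that is solvable in positive integers has such a solution bounded by $B(K)$. Let $s_{\min}$ be the least survival rate. Put $K_0=1$, let $K_{i+1}$ be the least integer above both $K_i$ and $3n^2B(K_i)/s_{\min}$, and put $N=K_{L+1}$.

For some $i\leq L$, no entry lies in the interval $(K_i,K_{i+1}]$. Call a coordinate \emph{large} if one of its entries exceeds $K_{i+1}$. Restricted to the other coordinates, \eqref{eq:lp} has a positive integer solution bounded by $B(K_i)$. Splice the walks $\beta_j$ together with these multiplicities. The result is full and has length at most $3n^2B(K_i)\leq N$. Truncation at $N$ does not affect the coordinates that are not large. In a large coordinate, a single truncated entry contributes at least $s_{\min}K_{i+1}$. This exceeds the length of the walk, and thus its total consumption. \qed
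\end{proof}

\begin{lemma}\label{lem:small}
From a token system one can compute $K$ such that, if there is an accepting expanding cycle $\gamma$ at $q$, then there is one, $\gamma'$, at $q$ with at most $K$ transitions and $K$ atoms. If the system is unary, we can also ensure $X(\gamma')\subseteq X(\gamma)$.
\end{lemma}
\begin{proof}
Color the atoms, giving each atom of $q$ a color of its own. In the general case, all other atoms share one color. In the unary case, the color of $a\notin\at(q)$ is the set of orbits of the tokens in $X(\gamma)$ that contain $a$. Let $G\leq\Perm$ be the group of color-preserving permutations. It fixes $q$. In the unary case it also preserves $X(\gamma)$, since a token with an atom is determined by that atom and its orbit.

Any color-preserving bijection between subsets of a finite set $S$ extends to a color-preserving permutation of $S$. Suppose that states and tokens have at most $r$ atoms each and form $k$ orbits in total. It follows that they form at most $n=k(2^k+r)^r$ orbits under $G$. This bound does not depend on $\gamma$.

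Consider the frame whose vertices are the $G$-orbits of the states of $\gamma$, whose edges are the transitions of $\gamma$, and whose coordinates are the $G$-orbits that meet $X(\gamma)$. In it, $\gamma$ is a full walk with positive drift. Take the walk given by Lemma~\ref{lem:short}, and rotate it to start at the vertex $\{q\}$. In each of its transitions, mark $\min(|O\cap\xi|,N)$ emitted tokens from each coordinate $\xi$. By (E2), we can shrink $O$ to a subset of size at most $g(nN)$ that contains the marked tokens. The drift stays positive.

Apply elements of $G$ to the shrunken transitions, one after the other, to obtain a path from $q$. It ends in the $G$-orbit of $q$, so it is a cycle $\beta$ at $q$. Its length and its number of atoms are computably bounded. Let $H=G\cap\Sym(\at(\beta))$, and let $\gamma'$ be the concatenation of the cycles $\sigma\beta$ for $\sigma\in H$. In each coordinate, $H$ acts transitively on the tokens whose atoms lie in $\at(\beta)$. So $\gamma'$ is expanding by \eqref{eq:avg}. It visits the same orbits of states as $\gamma$, its size is computably bounded, and its tokens are $G$-images of tokens of $X(\gamma)$. \qed
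\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, item 1]
By Lemma~\ref{lem:dds}, it suffices to decide (a) and (b). By (E1), we can list up to renaming the finitely many accepting expanding cycles within the bound of Lemma~\ref{lem:small}. If $\gamma$ satisfies (b), then so does the cycle $\gamma'$ of that lemma, by \eqref{eq:many}. So does every renaming of $\gamma'$, since $c_0$ has no atoms. We are left with finitely many questions of the form $c_0\cov c$.

These are decided by the backward algorithm for well-structured systems \cite{wsts}. It applies to any transition system that is monotone for a decidable well-quasi-order, provided that one can compute a finite basis for the predecessors of an upward-closed set. Steps without losses are monotone for $\sqsubseteq$. The configurations with a successor $\sqsupseteq(q',M')$ are those above some $(q,x+(M'-O))$ with $(q,x,O,q')\in T$, where subtraction is truncated at zero. By (E2), it suffices to consider $|O|\leq g(|M'|)$. Up to permutations fixing the atoms of $(q',M')$, there are finitely many such transitions, and (E1) lets us list them. Finally, covering $c$ with respect to $\sqsubseteq$ is the same as $c_0\cov c$, again because $c_0$ has no atoms. \qed
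\end{proof}

\begin{proof}[of Corollary~\ref{cor:rate}]
In Proposition~\ref{prop:char}, only the property of being expanding depends on $p$. It is an open condition and is preserved when $p$ decreases. So the rates for which $\varphi$ fails form an interval $(0,p^*)$, and bisection approximates $p^*$. A cycle is expanding for some $p>0$ if and only if it is expanding for $s=1$. Hence $p^*>0$ is decided by testing (a) and (b) with $s=1$. \qed
\end{proof}

\paragraph{Decidability from arbitrary channel contents.}
When the initial content is arbitrary, the tokens that start a cycle need not be produced.

\begin{proof}[of Theorem~\ref{thm:any}]
The construction of Lemma~\ref{lem:dds} reduces the problem to deciding whether a system with only lossy tokens is positive from some $(q_0,M)$. We claim that this holds if and only if some path leads from $q_0$ to a state that is in $Q_f$ or has an accepting expanding cycle $\gamma$.

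Necessity follows from Lemmas~\ref{lem:typical} and~\ref{lem:sym}, with $F$ the set of persistent atoms. For sufficiency, let $M$ consist of the tokens consumed by the path, plus $nX(\gamma)$ in the second case. With positive probability everything emitted along the path is lost. The run then accepts, or Lemma~\ref{lem:repeat} applies.

By (E2), paths may be restricted to transitions with $|O|\leq g(0)$, so the orbits of states reachable by paths are computable. By Lemma~\ref{lem:small}, so are the orbits of states that have an accepting expanding cycle. \qed
\end{proof}

\paragraph{Decidability for propositional messages.}
Reliable tokens cannot be discarded, so coverability no longer suffices. We use instead that it is decidable whether a vector addition system with states (VASS) can reach a given Presburger-definable set of configurations. This is a standard consequence of the decidability of reachability \cite{mayr}.

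\begin{proof}[of Theorem~\ref{thm:main}, item 2]
Tokens now contain no atoms. Replacing states by their orbits therefore gives an equivalent system with finite sets $Q$, $\Tok$, and $T$. Call a configuration \emph{reachable} if some outcome of the losses leads to it. We claim that the system is positive if and only if
\begin{description}
\item[(a$'$)] some $(q,\emptyset)$ with $q\in Q_f$ is reachable; or
\item[(b$'$)] some accepting cycle $\gamma$ can be executed without losses from a reachable $(q,M)$, consumes every token that occurs in $M$ or in $X(\gamma)$, and has drift $\geq0$ on the reliable tokens and $>0$ on the lossy tokens of $X(\gamma)$.
\end{description}
Both conditions are decidable. A VASS simulates the system with non-deterministic losses. For (b$'$), it then records the current state and continues without losses, counting the uses of each transition. These counts and the final multiset determine $M$, so the remaining requirements are Presburger conditions.

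Condition (a$'$) clearly suffices. For (b$'$), execute $\gamma$ many times without losses, which has positive probability, and then argue as in Lemma~\ref{lem:repeat} for the lossy tokens. The reliable tokens evolve deterministically and never run out.

For necessity, suppose that infinite accepting runs have positive probability. For such a run, put $X=X_\emptyset$. As in Lemma~\ref{lem:typical}, almost surely $X$ is also the set of tokens consumed infinitely often, and its lossy members are lost infinitely often. The run eventually uses only $T_\emptyset$ and, by fairness, eventually holds only tokens of $X$. Let $B$ be the set of reliable tokens of $X$ whose counts are bounded along the run, and $U$ the set of the other reliable tokens of $X$.

Form a finite frame as follows. Its vertices are the pairs of a state and a vector of $B$-counts that occur infinitely often. Its edges are those taken infinitely often, and its coordinates are the single tokens of $X\setminus B$. By Motzkin's transposition theorem, one of two cases holds:
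\begin{itemize}
\item some natural combination $z$ of simple cycles has drift $>0$ on the lossy tokens of $X$ and $\geq0$ on $U$;
\item some $w\geq0$, non-zero on a lossy token, has $w\cdot\delta_\beta\leq0$ for all closed walks $\beta$.
\end{itemize}
There are countably many such frames, so Lemma~\ref{lem:mart} almost surely excludes the second case. Fix an accepting run that has all these properties.

By Dickson's lemma, there are arbitrarily late segments of the run that traverse every edge and lead from some $c_i$ to some $c_j\geq c_i$ in the same vertex. Such a segment has drift $\geq0$ on reliable tokens. Splicing many copies of $z$ into it gives an accepting cycle $\gamma$ that consumes all of $X=X(\gamma)$ and has the drifts required by (b$'$).

Apply Lemma~\ref{lem:pump} to a tail of the run, in the system restricted to $T_\emptyset$, and take the segment late enough that $i\geq m$. Then $c_i\cov c_i+y$ for every lossy $y\in X$. For $y\in U$, Dickson's lemma gives $k,l\geq m$ with $c_k+y\leq c_l$, whence $c_i\cov c_l\cov c_k+y\cov c_i+y$. So transitions of $T_\emptyset$ lead from $c_i$ to some $(q,M)\geq c_i$ with arbitrarily many copies of each token of $X\setminus B$ and no token outside $X$. The cycle $\gamma$ can be executed from there, because the frame accounts for the tokens of $B$. This proves (b$'$). \qed
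\end{proof}

\paragraph{Undecidability for the remaining arities.}
The next reductions use one interactive node, driven by a bounded message $\mathtt{tick}$ that it keeps sending to itself. The node can wait for a message of a specified form, ignoring ticks meanwhile. Any unexpected message sends it to a sink, where it ticks forever.

\begin{proof}[of Theorem~\ref{thm:main}, items 3--5]
Item~3 is the known undecidability of coverability with binary tokens \cite{lasota,unary}; we check that it survives losses. Store the tape of a Turing machine as messages $\mathtt{cell}_a(x,y)$, meaning that cell $x$ holds symbol $a$ and is followed by $y$. The node remembers the first identifier, the last one, and the one under the head. It reads, writes, and moves by waiting for the appropriate message and sending its updated version. To extend the tape, it picks an identifier from the input and traverses the whole tape to check that it is new. The pending cell messages always form a subset of the true tape, so a flag $\mathtt{halt}$ is derived only if the machine halts. If it does halt, the simulation without losses has positive probability. Thus $\LG\neg\mathtt{halt}$ holds almost surely if and only if the machine does not halt.

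For items 4 and~5 we use data VASS. These have an orbit-finite set of states and an orbit-finite set of transitions, each of which removes and adds finitely many tokens $R(a)$, for $R$ in a finite set of places and $a$ an atom. It is undecidable whether a data VASS can go from $(q,\emptyset)$ to $(q',\emptyset)$ \cite[Theorem~8]{danieli}.

The node stores the state of the data VASS and represents tokens by unary messages. It picks a tuple from its input by $\mathtt{choice}(\bar Y)$. If the tuple describes a transition from the current state, the node waits for each token to be removed, and then sends those to be added, one per tick. In state $q'$ it may let the tick expire. Any later delivery restarts the tick and leads to the sink. If the unary messages are reliable, some run terminates if and only if $(q',\emptyset)$ is reachable. With $\varphi=\LG\neg\mathtt{end}$, this proves item~4.

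For item~5, let the unary messages be lossy. The node sends a reliable propositional message $\mathtt{cnt}$ along with each of them, and waits for one $\mathtt{cnt}$ after each that it receives. In a terminated run every $\mathtt{cnt}$ has been received, so no unary message was lost. The same equivalence follows. \qed
\end{proof}

\paragraph{Undecidability for some scheduler.}
The most literal probabilistic reading of sometimes termination asks for one scheduler that terminates almost surely. As in \cite{vassmdp}, we use chance to punish false claims that a counter is zero. Here the counters are themselves lossy, so we also give the scheduler a way out of a corrupted simulation.

\begin{proof}[of Theorem~\ref{thm:some}]
Take a deterministic two-counter machine started with zero counters. The messages are $\mathtt{go},\mathtt c_1,\mathtt c_2$ and $\mathtt e_1,\dots,\mathtt e_k$, where $k(1-p)>1$. The node \emph{explodes} by sending all $\mathtt e_j$, in the current step and in every later one. The number of pending messages is then a random walk with positive drift, so with positive probability the run does not terminate.

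The node stores the current instruction and the parity of the number of counter messages sent minus the number received. It answers $\mathtt{start}$ with $\mathtt{go}$, and has the following \emph{simulation moves}.
\begin{itemize}
\item At an increment of counter $i$, it answers $\mathtt{go}$ with $\mathtt{go}$ and $\mathtt c_i$, and proceeds.
\item At a test of counter $i$, on $\mathtt c_i$ it takes the decrementing branch. On $\mathtt{go}$ it sends $\mathtt{go}$ and enters a state that \emph{claims} that counter $i$ is zero.
\item In a claiming state, it answers $\mathtt{go}$ with $\mathtt{go}$ and takes the zero branch.
\end{itemize}
The halting instruction has no simulation move. On any delivery in these states the node may instead start an \emph{audit}, and it must do so if no simulation move applies. The audit handles that message and all later ones, and sends nothing unless it explodes. It explodes on $\mathtt{go}$ if the stored parity is even, on any message after $\mathtt{go}$, and on $\mathtt c_i$ if it began in a state claiming that counter $i$ is zero.

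To avoid an explosion, a pending $\mathtt{go}$ must be delivered last. At that point the stored parity is that of the number of lost counter messages. So an audit can end safely if and only if no pending $\mathtt c_i$ contradicts a current claim, and either $\mathtt{go}$ has been lost or an odd number of counter messages have.

Suppose that the machine does not halt. The scheduler simulates it faithfully until the first step with a loss. Such a step occurs almost surely, since $\mathtt{go}$ is sent again and again. In it, either $\mathtt{go}$ is lost or exactly one counter message is, so an audit ends safely. Termination has probability one.

Suppose that the machine halts, and follow any scheduler along its history without losses. If it makes a false claim, then with positive probability the $\mathtt{go}$ sent in that step is lost instead. An audit is then forced, and it explodes. If it makes no false claim, it follows the computation of the machine and starts an audit, at the halting instruction at the latest. Nothing has been lost, so this audit explodes too. In both cases termination has probability less than one. \qed
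\end{proof}

\section{Conclusions}\label{sec:conc}

For LB-DDSs over unordered channels with losses at sending time, we have determined which bounds on message arity can replace a bound on the channels in almost-sure linear-time model checking. Unary messages can, provided that all unbounded traffic is lossy. Losses help in two ways. They remove surplus messages with positive probability, which turns reachability into coverability. They also rule out behaviors that balance production and consumption exactly, so that every infinite violation of positive probability is witnessed by an expanding cycle.

Several questions remain open. We have not determined the complexity of the decidable cases, nor whether worst-case probabilities other than one can be approximated. Our nodes are non-deterministic, and allowing them to toss coins would require replacing cycles by end components. Finally, state-boundedness is still an assumption on the given system, so the search for syntactic fragments that guarantee it, proposed in \cite{dicosmo}, remains relevant.

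\end{document}
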